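# The Price of Polynomial Time for Metric $k$-Median Clustering in Insertion-Only Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

A one-pass algorithm for metric $k$-median that stores $o(n)$ points cannot have approximation ratio below $2$. Ratio $2+\epsilon$ can be reached in small space using exponential time, and offline in polynomial time. We prove that it cannot be reached in small space and polynomial time together, even with almost twice as many centers. For every $\alpha<2$ there is a $\delta>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time one-pass algorithm storing $\delta n$ points finds $\alpha k$ centers whose cost is within $2+\delta$ of the optimal $k$-median cost. With $k$ centers, Gap-ETH rules out running time $2^{o(k)}n^{O(1)}$, which is tight.

We also show that $(5/2+\epsilon)k$ centers suffice for ratio $2+\epsilon$ in polynomial time, with $O(k\log k\log n)$ stored points for fixed $\epsilon$. The price of attaining the optimal ratio in polynomial time is therefore a factor between $2$ and $5/2$ in the number of centers. Both results extend to $k$-means, with ratio $4$ in place of $2$.

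*Keywords:* Streaming algorithms, $k$-median, clustering, hardness of approximation

## 1. Introduction

In the streaming metric $k$-median problem, points $D=p_1,\dots,p_n$ of a metric space arrive one at a time. After one pass, we must name a set $C$ of $k$ of these points that approximately minimizes
$$\sum_{i=1}^n \min_{c\in C} d(p_i,c).$$
We may keep only a few of the points, and a discarded point can no longer serve as a center.

Constant-factor approximations were obtained in space $n^{\epsilon}$ by Guha et al. [1], and in polylogarithmic space by Charikar, O'Callaghan and Panigrahy [2]. Braverman, Lang, Levin and Rudoy [3] asked how small the factor can be in small space. They gave a polynomial-time $(17.66+\epsilon)$-approximation, and a solution with $O(\epsilon^{-3}k\log n)$ centers and ratio $2+\epsilon$. They also proved that no sublinear-space algorithm has ratio below $2$.

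A second approach is to maintain a coreset [4] and cluster it at the end. An offline $\gamma$-approximation then gives ratio $2\gamma+\epsilon$, where the factor $2$ is lost because the centers must come from the coreset. In particular, exhaustive search gives $2+\epsilon$. The lower bound of [3] is thus tight if running time is ignored.

Running time alone is no obstacle to ratio $2$ either. Cohen-Addad et al. [5] gave an offline polynomial-time $(2+\epsilon)$-approximation. Recent work goes below $2$ [6, 7], and a preprint [8] reaches $1+2/e+\epsilon$. Running the last of these on a coreset, however, gives only $2+4/e+\epsilon\approx3.47$. The same loss of a factor $2$ arises in *continuous* $k$-median, where centers may lie anywhere in a very large space. That problem is NP-hard to approximate within $2-\epsilon$ [9], and Chakrabarty, Negahbani and Sarkar [10] ask whether the loss can be avoided.

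None of these lower bounds exceeds $2$. It is therefore natural to ask whether a single algorithm can have small space, polynomial running time and ratio $2+\epsilon$.

## 2. Our Contribution

Our main result, Theorem 11, answers this question in the negative. An algorithm that approaches ratio $2$ must store a constant fraction of the stream, use superpolynomial time, or essentially double the number of centers. Hence the best ratio for polynomial-time streaming is strictly worse than both the best polynomial-time ratio and the best streaming ratio. Our second result, Theorem 16, shows that a factor $5/2+\epsilon$ in the number of centers is enough. In the polynomial-time guarantees known to us, this factor grows without bound as $\epsilon\to0$. For example, the filtering method of [10] gives $O(\log(1/\epsilon))$ in expectation.

For small fixed $\epsilon$, the situation is as follows.

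| Points stored | Time | Centers | Ratio $2+\epsilon$ possible? |
|---|---|---|---|
| $n$ | polynomial | $k$ | yes [5] |
| $O(k\log k\log n)$ | $2^{O(k)}n^{O(1)}$ | $k$ | yes (Proposition 15) |
| $O(k\log k\log n)$ | polynomial | $(5/2+\epsilon)k$ | yes (Theorem 16) |
| $\epsilon n$ | polynomial | $\alpha k$, $\alpha<2$ fixed | no, unless NP = RP (Theorem 11) |
| $\epsilon n$ | $2^{o(k)}n^{O(1)}$ | $k$ | no, under Gap-ETH (Theorem 11) |

The lower bound uses two populations of points that share the same $k$ optimal centers. We hide these centers among decoys, as in [3], so the algorithm must use members of the populations as substitutes. Either population alone can be served within a factor $2$ by its own members. We choose the distances so that substitutes from one population are inadequate for the other. Serving both within the budget then requires finding a small vertex cover in a hypergraph. Reductions from covering to clustering go back to Guha and Khuller [11], and Anand and Lee [12] use hypergraph vertex cover for offline $k$-median. Lower bounds that limit memory and computation together are also known for submodular maximization with a value oracle [13].

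The algorithm uses the ball-packing linear program and the round-or-cut framework of [10], with a new rounding procedure. If the program places mass $u$ within distance $r$ of a point, the procedure opens a center within distance $2r$ with probability at least $u$. This holds for all points and all radii at once. Guarantees of this form were studied as *chance $k$-coverage* by Harris et al. [14]. To count the centers, we average a continuum of local-ratio arguments in the style of [15].

Two gaps remain. We do not locate the threshold for the number of centers within $[2,5/2]$. We also do not determine the best polynomial-time ratio with exactly $k$ centers: our $\delta$ is small, and we have not tried to optimize it.

## 3. A Lower Bound for Polynomial-Time Streaming

In this section we prove the lower bound. Section 3.2 builds a metric space from a hypergraph, Section 3.3 analyzes solutions that lack the optimal centers, and Section 3.4 shows that a streaming algorithm loses those centers. Section 3.5 shows that the resulting time bound is tight.

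### *3.1. Definitions and Notation*

Fix an integer $z\ge1$. The case $z=1$ is $k$-median and the case $z=2$ is $k$-means. We write $d(p,C)=\min_{c\in C}d(p,c)$.

**Definition 1** (Cost). *For a set $P$ with weights $w$, let $\nu(P,C)=\sum_{p\in P}w(p)\,d(p,C)^z$. Stream points have weight $1$. We write $\nu_{\mathrm{OPT}}(D,k)$ for the minimum of $\nu(D,C)$ over sets $C$ of at most $k$ points of the stream $D$. A $(K,\beta)$-bicriterion solution is a set $S$ with $|S|\le K$ and $\nu(D,S)\le\beta\,\nu_{\mathrm{OPT}}(D,k)$.*

As in the lower bound of [3], space is measured in points.

**Definition 2** (Streaming Algorithm). *A streaming algorithm is given $n$ and $k$ and reads the stream once. It learns about points only by asking for the distance between two points that it currently stores, counting the arriving point as stored. A discarded point cannot be recovered, and only stored points can be output as centers. The algorithm may be randomized, and must succeed with probability at least $2/3$.*

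Our lower bound places no limit on other memory.

**Definition 3** (Gap Cover). *Fix integers $t\ge2$ and $\Delta\ge1$, and rationals $0<\sigma<\tau\le1$. An instance of $\mathrm{Cover}(t,\Delta,\sigma,\tau)$ is a $t$-uniform hypergraph with $N$ vertices and maximum degree at most $\Delta$. It is a yes-instance if some set of at most $\sigma N$ vertices meets every edge. It is a no-instance if every set meeting all edges has at least $\tau N$ vertices.*

We use two known hardness results. The first is due to Dinur, Guruswami, Khot and Regev [16]; for the degree bound, see [17, Theorem 5 and Appendix B.2].

**Fact 4.** *For every $t\ge3$ and every sufficiently small $\eta>0$, there is a $\Delta$ such that $\mathrm{Cover}\big(t,\Delta,\frac{1+\eta}{t-1},1-\eta\big)$ is NP-hard.*

The randomized Gap-ETH [18, 19] implies that, for some $\eta>0$, no randomized $2^{o(m)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which at most $(1-\eta)m$ clauses can be satisfied. The reductions of Papadimitriou and Yannakakis [20] from this problem to bounded-degree vertex cover have linear size, which gives the second result.

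**Fact 5.** *Under randomized Gap-ETH, there are $\Delta,\sigma,\tau$ such that $\mathrm{Cover}(2,\Delta,\sigma,\tau)$ has no randomized $2^{o(N)}$-time algorithm.*

### *3.2. The Metric Space*

Fix $t,\Delta,\sigma,\tau$ and a rational $\alpha$ with
$$1\le\alpha<1+\frac{\tau-\sigma}{t\sigma}.\tag{1}$$
By (1), the constant
$$\gamma=\frac{\tau+(t-1)\sigma-t\alpha\sigma}{2(t-1)}$$
is positive. Choose an integer $W$, and then a rational $a>0$, such that
$$W\ge\frac{4\Delta}{\gamma}\qquad\text{and}\qquad \theta:=(1+a)^z-1\le\frac1{4W}.\tag{2}$$
In particular $a\le\theta\le1/4$. A last constant $\delta\in(0,1)$ will be chosen in Section 3.4. Until the end of that section, constants hidden in $O(\cdot)$ may depend on the parameters above, but not on $\delta$.

Let $(V,E)$ be an instance with $N$ vertices and $M\le\Delta N$ edges. We assume that $N$ is large in terms of all constants, since smaller instances can be solved directly. Put
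$$s=\lfloor\sigma N\rfloor,\qquad k=s+1,\qquad L=N^b,\qquad R=\lceil\sqrt\delta\,NL\rceil,$$
where $b\ge1$ is any fixed integer. The space has the following points.

- For each $v\in V$ there is a *vertex cloud* $A_v$ of $WL$ points.
- For each $e\in E$ there is an *edge cloud* $B_e$ of $L$ points.
- There are $R$ *prefix points*. Of these, $N+1$ are *hubs*, named $c_v$ for $v\in V$ and $c_\infty$. The others are *decoys*.

Let $Q$ be the union of the clouds. The total number of points is $n=O(NL)$.

We *link* cloud points to hubs as follows. A point of $A_v$ has a link of length $1$ to $c_v$ and a link of length $1+a$ to $c_\infty$. A point of $B_e$ has a link of length $1+2a$ to $c_v$ for every $v\in e$. The distance between linked points is the length of the link.

Two distinct cloud points linked to a common hub are at the distance of the shortest two-link path between them:

| Clouds of the two points | Distance |
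|---|---|
| $A_v$ and $A_v$ | $2$ |
| $A_v$ and $A_{v'}$, with $v\ne v'$ | $2+2a$ |
| $A_v$ and $B_e$, with $v\in e$ | $2+2a$ |
| $B_e$ and $B_{e'}$, with $e\cap e'\ne\emptyset$ | $2+4a$ |

Any two distinct prefix points are at distance $2$. All remaining pairs are at distance $3$.

**Observation 6.** *These distances form a metric.*

*Proof.* All nonzero distances lie in $[1,3]$. Hence $d(x,x')>d(x,y)+d(y,x')$ would require both terms on the right to be less than $2$, and so to be links. If $y$ is a hub, then $x$ and $x'$ are cloud points linked to it, and the triangle inequality holds by definition. If $y$ is a cloud point, then $x$ and $x'$ are hubs and $d(x,x')=2$. □

Define
$$Y=W\big(N+\theta(N-s)\big)+M(1+\theta)^2=O(N).$$

**Lemma 7.** *In a yes-instance, there is a set $C$ of $k$ hubs with $\nu(Q,C)\le LY$.*

*Proof.* Take a vertex cover of size exactly $s$, and let $C$ consist of its hubs together with $c_\infty$. The points of $s$ vertex clouds pay $1$ each. Those of the other $N-s$ vertex clouds pay $(1+a)^z=1+\theta$. Each point of an edge cloud pays $(1+2a)^z\le(1+\theta)^2$. □

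### *3.3. Clustering Without the Hubs*

To stay within a factor $2^z$ of Lemma 7 on the vertex clouds, a solution without hubs needs centers in about $s$ different vertex clouds. The choice of $W$ ensures that savings on the edge clouds cannot make up for a linear shortfall. The choice of $a$ ensures that extra centers in vertex clouds cannot make up for edge clouds left at distance $3$. The next lemma combines these two constraints. Put
$$\xi=\frac{\theta W\gamma}{4}\qquad\text{and}\qquad\Phi=2^zL(Y+\xi N).$$

**Lemma 8.** *In a no-instance, every nonempty set $S$ of at most $\alpha k$ points that contains no hub satisfies $\nu(Q,S)\ge\Phi$.*

*Proof.* Let $V_1$ be the set of vertices whose clouds meet $S$, and let $x=|V_1|$. Let $E_1$ be the set of edges whose clouds meet $S$, so that $|E_1|\le\alpha k-x$. Let $U$ be the union of $V_1$ and all edges in $E_1$, and let $y$ be the number of edges disjoint from $U$. Adding one vertex of each such edge to $U$ gives a vertex cover. Therefore
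$$\tau N\le x+t(\alpha k-x)+y.$$
Rearranging and using $y\ge y/(t-1)$, we obtain
$$s-x+y\ \ge\ s-\frac{t\alpha k-\tau N}{t-1}\ =\ 2\gamma N-O(1)\ \ge\ \gamma N.\tag{3}$$

Consider a cloud point $p\notin S$. If $p\in A_v$, then $d(p,S)\ge2$, and $d(p,S)\ge2+2a$ when $v\notin V_1$. If $p\in B_e$, then $d(p,S)\ge2+2a$, and $d(p,S)=3$ when $e$ is disjoint from $U$. Summing, and correcting for the points of $S$ itself, gives $\nu(Q,S)\ge2^zLY'-3^z\alpha k$, where
$$Y'=W\big(N+\theta(N-x)\big)+M(1+\theta)+y\big((3/2)^z-1-\theta\big).$$
By (2), we have $(3/2)^z-1-\theta\ge1/4\ge W\theta$. It follows from (2) and (3) that
$$Y'-Y\ \ge\ W\theta(s-x+y)-M\theta(1+\theta)\ \ge\ \theta N(W\gamma-2\Delta)\ \ge\ 2\xi N.$$
Finally, $3^z\alpha k=O(N)$ is less than $2^zL\xi N$ for large $N$. □

### *3.4. Combining Both Obstacles*

Let $D$ be the stream consisting of the prefix points in uniformly random order, followed by $Q$.

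**Lemma 9.** *If a streaming algorithm stores at most $m$ points, then each hub is stored at the end of the prefix with probability at most $m/R$.*

*Proof.* While the prefix is being read, every query about two distinct points has answer $2$. The set of stream positions stored at the end of the prefix is therefore independent of the random order. Each hub occupies a uniformly random position. □

**Lemma 10.** *The following holds for all sufficiently small $\delta$. Suppose that a streaming algorithm stores at most $\delta n$ points and outputs an $(\alpha k,2^z+\delta)$-bicriterion solution. Then one run on $D$, followed by a polynomial-time test, rejects every no-instance and accepts every yes-instance with probability at least $1/2$.*

*Proof.* We know the entire metric, so we can answer the algorithm's queries. Let $S^+$ be its output, and obtain $S$ from $S^+$ by replacing each hub with a decoy. Accept if $1\le|S|\le\alpha k$ and $\nu(Q,S)<\Phi$. By Lemma 8, a no-instance is never accepted.

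Now consider a yes-instance. By Lemma 9, each hub survives the prefix with probability at most $\delta n/R=O(\sqrt\delta)$. For small $\delta$, Markov's inequality shows that, with probability at least $5/6$, the hub $c_\infty$ is discarded and at most $O(\sqrt\delta)N$ other hubs survive. With probability at least $1/2$, this happens and the algorithm also succeeds. Assume both events.

Replacing $c_v$ with a decoy affects only those points of $Q$ that are linked to $c_v$. There are at most $(W+\Delta)L$ of them, and each pays at most $3^z$. Also, Lemma 7 gives $\nu_{\mathrm{OPT}}(D,k)\le LY+3^zR$. Hence
$$\nu(Q,S)\le(2^z+\delta)(LY+3^zR)+O(\sqrt\delta)NL\le2^zLY+O(\sqrt\delta)NL.\tag{4}$$
Since $\xi$ does not depend on $\delta$, the right side is less than $\Phi$ when $\delta$ is small. □

We can now state the main result.

**Theorem 11.** *Fix an integer $z\ge1$.*

*(a) For every $\alpha\in[1,2)$ there is a $\delta>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time streaming algorithm storing at most $\delta n$ points outputs an $(\alpha k,2^z+\delta)$-bicriterion solution.*

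*(b) Under randomized Gap-ETH, there is a $\delta>0$ such that no streaming algorithm storing at most $\delta n$ points and running in time $2^{o(k)}n^{O(1)}$ outputs a $(k,2^z+\delta)$-bicriterion solution.*

*Both statements hold even for algorithms required to work only when $n\ge k^b$, for any fixed $b$. In particular, they apply to algorithms storing $k^{O(1)}n^{1-\Omega(1)}$ points.*

*Proof.* For (a), we may increase $\alpha$ to make it rational. With the parameters of Fact 4, the right side of (1) tends to $2-2/t$ as $\eta\to0$. We can therefore choose $t$ and $\eta$ so that (1) holds. Lemma 10 then gives a polynomial-time algorithm with one-sided error for an NP-hard problem.

For (b), note that (1) always holds with $\alpha=1$. Since $k\le N$ and $n=N^{O(1)}$, Lemma 10 gives a $2^{o(N)}$-time algorithm, contradicting Fact 5. The last claim holds because $n\ge L\ge k^b$. □

Lemmas 7 and 8 also limit offline algorithms for continuous clustering that open centers only at input points, as those of [10] do. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm of this kind has ratio $2^z+\delta$, even with $\alpha k$ centers.

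In a stream, the difficulty persists when no centers are requested.

**Corollary 12.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is a $\delta>0$ such that no polynomial-time streaming algorithm storing at most $\delta n/k$ points outputs a number between $\nu_{\mathrm{OPT}}(D,k)$ and $(2^z+\delta)\nu_{\mathrm{OPT}}(D,k)$.*

*Proof.* Use Fact 4 with $\alpha=1$. Let $D_0$ be the stream $D$ with its hubs turned into decoys. Run the algorithm on $D_0$, and accept if its output is less than $\Phi$. In a no-instance, Lemma 8 gives $\nu_{\mathrm{OPT}}(D_0,k)\ge\Phi$, so we accept with probability at most $1/3$.

With the same random bits, the runs on $D$ and $D_0$ coincide unless some hub survives the prefix. By Lemma 9, this has probability at most $(N+1)\delta n/(kR)=O(\sqrt\delta)$. In a yes-instance, a correct output for $D$ is less than $\Phi$, as in (4). We therefore accept with probability at least $2/3-O(\sqrt\delta)$. □

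### *3.5. Matching the Time Bound*

We now check that Theorem 11(b) is tight. Both of our algorithms begin with the coreset of Braverman, Feldman and Lang [4, Theorem 3.1]. From here on, constants in $O(\cdot)$ may depend on $z$ and the accuracy, and we read $\log k$ as $\log(2k)$. Distances and weights are rationals of polynomial bit length.

**Fact 13.** *For fixed $\eta\in(0,1)$, there is a polynomial-time streaming algorithm that stores $O(k\log k\log n)$ points and outputs a positively weighted set $P\subseteq D$. With probability at least $0.99$, every nonempty set $S$ of at most $3k$ stream points satisfies $|\nu(P,S)-\nu(D,S)|\le\eta\,\nu(D,S)$.*

Let $C^*$ be an optimal set of $k$ centers for $D$, and put $\nu^*=\nu(P,C^*)$. The algorithm knows neither of these. By Fact 13, any $S\subseteq P$ with $|S|\le3k$ and $\nu(P,S)\le\beta\nu^*$ has ratio at most $\beta(1+\eta)/(1-\eta)$ on $D$.

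**Observation 14.** *If a weighted set $A$ has $\nu(A,\{c\})=w(A)\mu^z$, then $\nu(A,\{f\})\le w(A)(\mu+d(c,f))^z$ for every point $f$. Consequently, some set of at most $k$ points of $P$ has cost at most $2^z\nu^*$.*

*Proof.* The first claim follows from the triangle inequality and Minkowski's inequality. For the second, take from each cluster of $C^*$ the member $f$ nearest to its center $c$, so that $d(c,f)\le\mu$. □

To shorten the search, we find a *candidate set* in the sense of [3] with only $O(k)$ points. This is a standard use of adaptive sampling [21, 22].

**Proposition 15.** *For fixed $\epsilon>0$, a streaming algorithm storing $O(k\log k\log n)$ points can output a $(k,2^z+\epsilon)$-bicriterion solution in time $2^{O(k)}n^{O(1)}$.*

*Proof.* By Observation 14, a constant-factor approximation algorithm [23] finds a set $S_0$ of at most $k$ points of $P$ with cost $\nu_0=O(\nu^*)$. We may assume $\nu_0>0$. Form $F$ by adding to $S_0$ a further $q$ independent samples, each equal to $p$ with probability $w(p)d(p,S_0)^z/\nu_0$.

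Consider a cluster $A\subseteq P$ with center $c\in C^*$. Define $\mu$ as in Observation 14, and let $\rho=d(c,S_0)$. Serve $A$ by the point of $F$ nearest to $c$. If $d(c,F)\le(1+2\eta)\mu$, this costs at most $(2+2\eta)^zw(A)\mu^z$. Otherwise, call $A$ *missed*.

A cluster can be missed only if $\rho>(1+2\eta)\mu$. In that case it costs at most $2^zx$, where $x=w(A)\rho^z$. The members of $A$ within distance $(1+\eta)\mu$ of $c$ have weight at least $\eta w(A)/2$, and each is at distance at least $\eta\rho/3$ from $S_0$. A sample hits one of them with probability at least $\lambda x/\nu_0$, where $\lambda=(\eta/2)(\eta/3)^z$. The expected cost due to missing $A$ is thus at most
$$2^zx\exp(-q\lambda x/\nu_0)\le\frac{2^z\nu_0}{q\lambda}.$$
For a suitable $q=O(k)$, the missed clusters cost at most $\eta\nu^*$ in total with probability $0.9$. We search all subsets of $F$ of size at most $k$, and take $\eta$ small in terms of $\epsilon$. □

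## 4. Sequential Rounding of Ball Packings

We turn to the number of centers needed in polynomial time. By Theorem 11(a), the constant $5/2$ in the following theorem cannot be replaced by any constant below $2$.

**Theorem 16.** *For fixed $z$ and $\epsilon>0$, there is a polynomial-time streaming algorithm that stores $O(k\log k\log n)$ points and outputs a $\big((5/2+\epsilon)k,\ 2^z+\epsilon\big)$-bicriterion solution.*

We first analyze a rounding procedure on an arbitrary graph $G$ with vertices $1,\dots,m$. In Section 4.3, the vertices will be balls in order of increasing radius, and two balls will be adjacent when they could contain a common center.

Each vertex $i$ has a *demand* $u_i\in[0,1)$ and a *hazard* $H_i=-\ln(1-u_i)$. We write $u(J)=\sum_{i\in J}u_i$. Let $N^-(i)$ be the set of neighbors of $i$ that precede it, and let $N^-[i]=N^-(i)\cup\{i\}$. A set $I$ *serves* $i$ if it meets $N^-[i]$.

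Algorithm 1 visits the vertices in order. An unserved vertex receives credit for the chances already taken by its earlier neighbors, and takes only the further chance needed to meet its demand.

**Algorithm 1** Sequential rounding of the demands $u$ on the ordered graph $G$.

```
I ← ∅
for i = 1, ..., m do
    h_i ← sum of g_j over j in N⁻(i)
    if I meets N⁻(i) or h_i ≥ H_i then
        g_i ← 0
    else
        g_i ← H_i − h_i and mark i as tried
        with probability 1 − exp(−g_i), add i to I
for each tried vertex i do
    J_i ← ∅
    for each tried vertex j with u_j ≤ u_i, from last to first, do
        if j has no neighbor in J_i then add j to J_i
return I and the independent sets J_i
```

### *4.1. Meeting the Demands*

**Lemma 17.** *Each vertex $i$ is served by $I$ with probability at least $u_i$.*

*Proof.* Let
$$Z=\prod_{j\in N^-[i]}e^{g_j}\,\mathbf 1[j\notin I].$$
The value $g_j$ is determined before the coin at $j$ is tossed. Each factor therefore has conditional expectation $1$ given the earlier steps, and $\mathbb EZ=1$. If $i$ is not served, then $Z=e^{h_i+g_i}\ge e^{H_i}$. By Markov's inequality, this has probability at most $e^{-H_i}=1-u_i$. □

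### *4.2. Bounding the Number of Centers*

We compare $|I|$ with the demands of the independent sets $J_i$. The set $I$ is itself independent, so when demands are close to $1$ we can charge the successful tosses. When demands are close to $0$, we must instead charge every toss for the hazard it uses. These two cases correspond to the two populations of Section 3. A parameter $\kappa\in[0,1]$ interpolates between them.

A tried vertex has $H_i>0$, and we define
$$K_i=\frac{u_i}{H_i}=\int_0^1(1-u_i)^x\,dx.$$
This number lies in $(0,1]$ and is a decreasing function of $u_i$. Let $T_\kappa$ be the set of tried vertices with $K_i\ge\kappa$. Define the *charge*
$$\mu_i(\kappa)=\begin{cases}\kappa g_i+\mathbf 1[i\in I]\,(u_i-\kappa H_i)&\text{if } i\in T_\kappa,\\ 0&\text{otherwise.}\end{cases}$$
Since $g_i\le H_i$, and $\kappa H_i\le u_i$ on $T_\kappa$, we have $0\le\mu_i(\kappa)\le u_i$.

**Lemma 18.** *If $u(J_i)\le k$ for every tried vertex $i$, then $\sum_j\mu_j(\kappa)\le k$ for every $\kappa\in[0,1]$.*

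*Proof.* Assume that $T_\kappa$ is nonempty, and let $i$ be a member of largest demand. Then $T_\kappa$ is exactly the set scanned in the construction of $J_i$. Because the scan runs backward, every vertex of $T_\kappa$ lies in $N^-[j]$ for some $j\in J_i$.

Fix $j\in J_i$. Since $j$ was tried, none of its earlier neighbors is in $I$, so their charges sum to at most $\kappa h_j$. The total charge on $N^-[j]$ is thus at most
$$\kappa h_j+\kappa g_j+(u_j-\kappa H_j)=u_j.$$
Summing over $j\in J_i$ completes the proof. □

We combine the charges using a measure of total mass $5/2$:
$$\Gamma_i=\mu_i(0)+\int_0^1 3\kappa\,\mu_i(\kappa)\,d\kappa\ \in\ [0,5/2].$$
Let $X_i=\mathbf 1[i\in I]$, and let $\mathbb E_i$ denote expectation conditioned on the steps before $i$.

**Lemma 19.** *For every vertex $i$, we have $\mathbb E_iX_i\le\mathbb E_i\Gamma_i$.*

*Proof.* The earlier steps determine whether $i$ is tried. If it is not, both sides are zero. Otherwise, drop the subscript $i$ and put $p=\mathbb EX=1-e^{-g}\le g$. For $\kappa\le K$, we have $\mathbb E\mu(\kappa)\ge p(\kappa+u-\kappa H)$. Using $HK=u$, we obtain
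$$\frac{\mathbb E\Gamma}{p}\ \ge\ u+\int_0^K3\kappa\big(u+(1-H)\kappa\big)\,d\kappa\ =\ u+\frac u2K^2+K^3.\tag{5}$$

Put $x=H/2$, so that $K=e^{-x}\sinh(x)/x$. We use $\sinh x\ge x$ and Lazarević's inequality $(\sinh(x)/x)^3\ge\cosh x$. To verify the latter, note that $\sinh x\,(\cosh x)^{-1/3}$ vanishes at $0$ and has derivative
$$\tfrac23(\cosh x)^{2/3}+\tfrac13(\cosh x)^{-4/3}\ge1,$$
by the inequality of arithmetic and geometric means. It follows that
$$K^2\ge e^{-2x}=1-u\qquad\text{and}\qquad K^3\ge e^{-3x}\cosh x=(1-u)\Big(1-\frac u2\Big).$$
The right side of (5) is therefore at least $u+\frac u2(1-u)+(1-u)(1-\frac u2)=1$. □

Lemmas 18 and 19 show that $\mathbb E|I|$ is at most $5/2$ times the largest demand of an independent set. We need one outcome that is both small and cheap, so we also prove a tail bound.

**Lemma 20.** *Let $\eta\in(0,1]$. With probability at least $1-\exp(-\eta^2k/11)$, either some $J_i$ has $u(J_i)>k$, or $|I|\le(5/2+4\eta)k$.*

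*Proof.* Let $Z_i=X_i-(1+\eta)\Gamma_i$. Then $Z_i\le1$ and $Z_i^2\le X_i+4\Gamma_i^2\le X_i+10\Gamma_i$. Lemma 19 gives
$$\mathbb E_iZ_i\le-\eta\,\mathbb E_i\Gamma_i\qquad\text{and}\qquad\mathbb E_iZ_i^2\le11\,\mathbb E_i\Gamma_i.$$
Since $e^y\le1+y+y^2$ for $y\le1$, we get $\mathbb E_i\exp(\eta Z_i/11)\le1$. By Markov's inequality, $\sum_iZ_i\le\eta k$ with the stated probability.

On this event, suppose that every $J_i$ has demand at most $k$. Lemma 18 then gives $\sum_i\Gamma_i\le5k/2$, and hence $|I|\le(1+\eta)5k/2+\eta k\le(5/2+4\eta)k$. □

### *4.3. Finding the Demands*

We return to the coreset $P$, with $C^*$ and $\nu^*$ as in Section 3.5. Merge coincident points of $P$. If at most $k$ points remain, we output them. Otherwise two of them share a center of $C^*$, so $\nu^*\ge w_{\min}(d_{\min}/2)^z$, where $w_{\min}$ is the least weight and $d_{\min}$ the least distance in $P$.

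We can therefore compute a rational $r_0>0$ with $w(P)r_0^z\le\eta\nu^*$. Put $r_\ell=(1+\eta)^\ell r_0$, and let $q$ be the least positive integer for which $2r_q$ is at least the diameter of $P$. Then $q$ is polynomial in the input length.

The vertices of $G$ are the *balls* $(p,\ell)$ with $p\in P$ and $0\le\ell<q$, in order of nondecreasing $\ell$. Distinct balls $(p,\ell)$ and $(p',\ell')$ are adjacent if $d(p,p')\le r_\ell+r_{\ell'}$. Following [10], we think of $u_{p,\ell}$ as indicating a center within distance $r_\ell$ of $p$. Define
$$\Lambda(u)=\sum_{p\in P}w(p)\Big(r_0^z+\sum_{\ell<q}(r_{\ell+1}^z-r_\ell^z)(1-u_{p,\ell})\Big).$$
For $T>0$, let $\mathcal K_T$ be the polytope of all $u\in[0,1]^m$ such that $\Lambda(u)\le T$ and $u(J)\le k$ for every independent set $J$ of $G$. Its definition uses only distances between stored points.

**Lemma 21.** *(a) If $T\ge\big((1+\eta)^z+\eta\big)\nu^*$, then $\mathcal K_T$ is nonempty.*

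*(b) Run Algorithm 1 on any $u\in[0,1)^m$. Let $S$ consist of one arbitrary point of $P$ and all points $p$ such that some ball $(p,\ell)$ is in $I$. Then $\mathbb E\,\nu(P,S)\le2^z\Lambda(u)$.*

*Proof.* For (a), let $u^*_{p,\ell}=\mathbf 1[d(p,C^*)\le r_\ell]$. Two balls containing the same center of $C^*$ are adjacent, so $u^*(J)\le k$ for every independent set $J$. In $\Lambda(u^*)$, the factor multiplying $w(p)$ telescopes to at most $\max\{r_0,(1+\eta)d(p,C^*)\}^z$. Summing over $p$ gives $\Lambda(u^*)\le T$.

For (b), if $I$ serves $(p,\ell)$, then the ordering of the balls gives $d(p,S)\le2r_\ell$. Also, $d(p,S)\le2r_q$ always holds. Hence
$$\Big(\frac{d(p,S)}2\Big)^z\le r_0^z+\sum_{\ell<q}(r_{\ell+1}^z-r_\ell^z)\,\mathbf 1[(p,\ell)\text{ is not served}].$$
Take expectations and apply Lemma 17. □

Testing membership in $\mathcal K_T$ involves a maximum-weight independent set problem. We avoid it by using only the constraints that Algorithm 1 produces.

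*Proof of Theorem 16.* Take $\eta\le1/10$ small in terms of $\epsilon$ and $z$, and compute $P$ by Fact 13. If $k$ is below a constant depending on $\eta$, apply Proposition 15. We may thus assume that $k\ge1/\eta$ and $\exp(-\eta^2k/11)\le\eta/4$.

Fix $T$, and run the ellipsoid method for rational polyhedra [24] on $\mathcal K_T$. It makes polynomially many queries $u$. If each is answered by a violated defining inequality, it correctly concludes that $\mathcal K_T$ is empty. We check the constraints $u\in[0,1]^m$ and $\Lambda(u)\le T$ directly.

Suppose that a query $u$ passes these checks. Choose nonnegative dyadic hazards $H_i$ of polynomial bit length so that $\tilde u_i=1-e^{-H_i}$ satisfies
$$u_i-\eta(r_0/r_q)^z\le\tilde u_i\le u_i.$$
Then $\Lambda(\tilde u)\le\Lambda(u)+\eta\,w(P)r_0^z\le(1+\eta)T$. Run Algorithm 1 on $\tilde u$. It only adds, subtracts and compares hazards, and its coins can be simulated with exponentially small error.

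By Lemma 21(b) and Markov's inequality, $\nu(P,S)\le2^z(1+\eta)^2T$ with probability at least $\eta/(1+\eta)\ge\eta/2$. Combining this with Lemma 20, a run has probability at least $\eta/4$ of producing one of the following:

(i) an independent set $J$ with $u(J)>k$;

(ii) a set $S\subseteq P$ with $|S|\le(5/2+5\eta)k$ and $\nu(P,S)\le2^z(1+\eta)^2T$.

Here (i) uses $u\ge\tilde u$. Both outcomes can be recognized in polynomial time. In case (i), we return the violated inequality to the ellipsoid method. In case (ii), we record $S$ and stop. We allow $O(\log n)$ runs per query, and abandon $T$ if all of them fail. With probability at least $0.99$, no query fails. On that event, if $\mathcal K_T$ is nonempty, we must stop in case (ii).

On $[0,1]^m$, the function $\Lambda$ takes values between $w(P)r_0^z$ and $w(P)r_q^z$. We try all powers $T$ of $1+\eta$ from $w(P)r_0^z$ to $(1+\eta)w(P)r_q^z$, and output the cheapest recorded set. By Lemma 21(a), one of these values has $\mathcal K_T\ne\emptyset$ and $T\le(1+\eta)\big((1+\eta)^z+\eta\big)\nu^*$. The output has at most $(5/2+5\eta)k\le3k$ centers. By Fact 13, its ratio on $D$ is at most
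$$2^z\,\frac{(1+\eta)^4\big((1+\eta)^z+\eta\big)}{1-\eta},$$
which is at most $2^z+\epsilon$ for small $\eta$. □
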